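\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bg}{\boldsymbol{g}}

\title{\Large\bf A Short Proof for the Approximate Core and Nucleon of\\ Flow Games with Public Arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider flow games on unit-capacity networks in which each player owns one arc, the other arcs are public, and no source--sink path is entirely public.
Liu, Xiao, Lu and Fang described the optimal approximate core of these games and showed that the nucleon is computable in polynomial time.
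We give a short proof of both results.
Apart from an easy case in which it equals the core, the nucleon is read off from the lexicographically largest point of a single polytope.
The inequalities of this polytope are indexed by linearly independent families of coalitions, and they are separated by minimum cost flows, shortest paths and the greedy algorithm.
This argument uses the ellipsoid method once. It needs neither a recursion of linear programs nor any structure of the core.
\end{abstract}

\section{Introduction}

A cooperative game asks how a group should divide what it earns together.
In the flow games of Kalai and Zemel \cite{KZ82a,KZ82b}, the players own the arcs of a network, and a coalition earns the largest flow that it can send from the source to the sink.
Shared infrastructure is modelled by public arcs, which are open to every coalition \cite{PRB06,RMPT96}.
Throughout this paper all capacities are one, each player owns one arc, and the public arcs alone carry no flow.

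An allocation is in the core if it pays every coalition at least its value.
Public arcs can make the core empty.
One may then guarantee all coalitions the largest possible fraction of their values, which gives the optimal approximate core.
Refining this guarantee lexicographically gives the nucleon of Faigle et al.\ \cite{FKFH98}, a proportional version of the nucleolus \cite{Schm69}.
Liu, Xiao, Lu and Fang \cite{LXLF24} characterized the optimal approximate core of flow games with public arcs and gave a polynomial-time algorithm for the nucleon.
Their algorithm solves a sequence of linear programs, each of which constrains the coalitions whose payoffs the earlier programs have left unfixed.
To separate these constraints, they pass to a rescaled game, describe its core by potentials, decompose paths into jumps, and reduce the unfixed coalitions to two critical types by induction and case analysis.

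Recent work keeps the sequence of programs but treats an unfixed coalition as a vector outside a given subspace.
Lu, Xiao and Fang \cite{LXF26} compute the nucleolus of flow games with public arcs in this way, by finding a cheapest flow outside a subspace.
Aziz and Cs\'aji \cite{AC26} adapt the subspace-avoidance framework of Ebert and Ellerbrock to the nucleon, in a reduction for $b$-matching games with $b\leq 2$.

In this work, we reprove the two theorems of \cite{LXLF24} without the sequence of programs.
There are then no fixed coalitions to track, no affine hulls to compute, and no intermediate optima whose encoding lengths must be bounded.
Suppose that no private arc lies on every source--sink path; the other case is immediate.
The proof for the nucleon has two steps.
First, let $g_j(\bx)$ be the least sum of payoff-to-value ratios of $j$ linearly independent coalitions under an allocation $\bx$.
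We show that the nucleon is the unique lexicographic maximizer of the concave functions $g_1,\dots,g_n$, where $n$ is the number of players.
Second, we evaluate these functions by running the greedy algorithm on a short list of coalitions, each obtained from a minimum cost flow by changing it along at most one cycle.
Like the algorithms of \cite{LXLF24,LXF26}, ours relies on the equivalence of separation and optimization, and we claim no gain in running time.

Both steps have antecedents.
Kohlberg \cite{Kohl72}, Owen \cite{Owen74}, and Puerto and Perea \cite{PP13} express the nucleolus by one very large linear program that ranks all coalitions.
Our observation is that ranking only independent coalitions leaves $n$ levels, and so allows polynomial dimension and encoding length.
The second step applies Horton's construction for minimum cycle bases \cite{Hort87} in a residual network; for bases of directed cycles, see Gleiss, Leydold and Stadler \cite{GLS03}.
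This step is a close relative of the flow subroutine in \cite{LXF26}, with one list serving all subspaces.
For the approximate core we use the path inequalities of \cite{LXLF24} and the classical rounding of fractional cuts by distance thresholds.

Section~\ref{sec:pre} fixes notation and introduces an auxiliary network.
Sections~\ref{sec:core} and~\ref{sec:nucleon}, which are independent of each other, treat the approximate core and the nucleon.
Section~\ref{sec:main} states the two theorems and completes their proofs.

\section{Preliminaries}\label{sec:pre}

\subsection{Cooperative game theory}

Let $\Gamma=(N,\gamma)$ be a game with $n=|N|$ players, where $\gamma:2^N\to\mathbb{R}_{\geq 0}$ and $\gamma(\emptyset)=0$.
Subsets of $N$ are \emph{coalitions}.
We write $\one_S$ for the incidence vector of a set $S$, and $x(S)=\sum_{i\in S}x_i$.
The set of \emph{allocations} is $\chi(\Gamma)=\{\bx\in\mathbb{R}^N_{\geq 0}:x(N)=\gamma(N)\}$, and the \emph{$\epsilon$-approximate core} is
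\[
\mathcal{C}_\epsilon(\Gamma)=\{\bx\in\chi(\Gamma): x(S)\geq(1+\epsilon)\gamma(S)\text{ for all }S\subseteq N\}.
\]
The \emph{core} is $\mathcal{C}(\Gamma)=\mathcal{C}_0(\Gamma)$.
The \emph{optimal approximate core} is $\mathcal{C}_{\epsilon^*}(\Gamma)$, where $\epsilon^*=\max\{\epsilon:\mathcal{C}_\epsilon(\Gamma)\neq\emptyset\}$.

Let $\mathcal{S}=\{S\subseteq N:\gamma(S)>0\}$.
The \emph{ratio} of $S\in\mathcal{S}$ under $\bx$ is $\rho_{\bx}(S)=x(S)/\gamma(S)$.
The \emph{relative excess} of a coalition $S$ is $\rho_{\bx}(S)-1$ if $S\in\mathcal{S}$, and $+\infty$ otherwise.
Sorting the relative excesses of all $S\neq\emptyset,N$ in non-decreasing order gives a vector $\theta(\bx)$.
The \emph{nucleon} $\eta(\Gamma)$ consists of the allocations for which this vector is lexicographically largest.
It is non-empty, because $\chi(\Gamma)$ is compact and the finite entries of $\theta$ are continuous.
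We denote strict lexicographic order by $\prec$.

We use the equivalence of separation and optimization in the following form.

\begin{lemma}[Gr\"otschel, Lov\'asz and Schrijver {\cite[Theorem 6.4.9]{GLS88}}]\label{lem:gls}
Let $Q\subseteq\mathbb{R}^d$ be a non-empty polytope defined by rational inequalities, each of encoding length at most a given number $\varphi$.
Suppose that an oracle, given a rational point, either confirms that it lies in $Q$ or returns one of these inequalities that it violates.
Then a maximizer of a rational linear objective over $Q$ can be found in oracle time polynomial in $d$, $\varphi$ and the encoding length of the objective.
\end{lemma}

As is well known, one such maximization finds the lexicographically largest point of $Q$.
Indeed, this point is a vertex.
By Cramer's rule, the numerators and denominators of all vertex coordinates are bounded in absolute value by an explicit integer $H$ of polynomial encoding length.
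Two distinct coordinates thus differ by at least $H^{-2}$ and at most $2H$.
Hence the lexicographically largest vertex is the only maximizer of $\sum_{i}(2H^3+1)^{-i}y_i$ over $\by\in Q$.

\subsection{Flow game}

Let $D=(V,E;s,t)$ be a directed network with source $s$, sink $t$ and unit capacities, possibly with parallel arcs.
The players form a set $N\subseteq E$ of \emph{private} arcs, and the arcs of $M=E\setminus N$ are \emph{public}.
Paths and cycles are directed and simple, and $\mathscr{P}$ is the set of $s$-$t$ paths of $D$.
In the \emph{flow game} $\Gamma_D=(N,\gamma)$, the value $\gamma(S)$ is the largest number of arc-disjoint $s$-$t$ paths in $S\cup M$.

\begin{assumption}\label{ass}
The set $\mathscr{P}$ is non-empty, and no member of $\mathscr{P}$ is contained in $M$.
\end{assumption}

This assumption is in force throughout.
It says that $\gamma(N)>0$ and $\gamma(\emptyset)=0$, and it implies $\gamma(N)\leq n$.
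We do not need the further assumption of \cite{LXLF24} that each arc lies on an $s$-$t$ path.

When $N=E$, the core is non-empty \cite{KZ82a,KZ82b}, and Kern and Paulusma \cite{KP09} compute the nucleon efficiently.
For general $N$, Reijnierse et al.\ \cite{RMPT96} describe the core, and Potters et al.\ \cite{PRB06} compute the nucleolus when the core is non-empty.

For $F\in\{N,E\}$, let $\sigma_F$ be the largest number of $s$-$t$ paths no two of which share an arc of $F$.
Thus $1\leq\gamma(N)=\sigma_E\leq\sigma_N$.
An \emph{$s$-$t$ cut constrained to $N$}, or \emph{private cut} for short, is a subset of $N$ that meets every $s$-$t$ path.
The max-flow min-cut theorem, with infinite capacities on $M$, shows that the minimum size of a private cut is $\sigma_N$.
We also use flow decomposition and the polynomial-time algorithms for maximum flows, integral minimum cost flows, and shortest paths in the absence of negative cycles \cite{Schr03}.

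\subsection{Auxiliary network}

A coalition may contain players whose arcs carry no flow.
The following network represents these players by cycles, so that they need no separate treatment.
Obtain $\widetilde{D}$ from $D$ by replacing each private arc $e=(u,v)$ with four arcs
\[
u\longrightarrow p_e\rightleftarrows q_e\longrightarrow v,
\]
where $p_e$ and $q_e$ are new vertices.
Identify the player $e$ with the arc $(p_e,q_e)$.
A \emph{$k$-flow} is a set of arcs of $\widetilde{D}$ whose outdegree minus indegree is $k$ at $s$, $-k$ at $t$, and $0$ elsewhere.
It may contain cycles.

\begin{lemma}\label{lem:aux}
Let $S\subseteq N$ and let $k$ be a positive integer.
Then $\gamma(S)\geq k$ if and only if $S=N\cap F$ for some $k$-flow $F$.
\end{lemma}
\begin{proof}
Given $k$ arc-disjoint $s$-$t$ paths in $S\cup M$, route them through $\widetilde{D}$ and add the cycle $p_e\to q_e\to p_e$ for each $e\in S$ that they do not use.
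This gives $F$.
Conversely, a $k$-flow $F$ contains $k$ arc-disjoint $s$-$t$ paths.
A path that visits $p_e$ or $q_e$ must run $u\to p_e\to q_e\to v$.
So these paths yield $k$ arc-disjoint $s$-$t$ paths of $D$ in $(N\cap F)\cup M$.
\end{proof}

\section{The approximate core of $\Gamma_D$}\label{sec:core}

This section relates the approximate core to the polytope
\[
K=\{\by\in\mathbb{R}^N_{\geq 0}: y(N)=\sigma_N,\ y(N\cap P)\geq 1\text{ for all }P\in\mathscr{P}\}.
\]

\begin{lemma}\label{lem:paths}
For $\epsilon\geq -1$, an allocation $\bx$ lies in $\mathcal{C}_\epsilon(\Gamma_D)$ if and only if $x(N\cap P)\geq 1+\epsilon$ for all $P\in\mathscr{P}$.
\end{lemma}
\begin{proof}
The condition is necessary because $\gamma(N\cap P)\geq 1$.
For sufficiency, sum it over $\gamma(S)$ arc-disjoint $s$-$t$ paths in $S\cup M$ and use $\bx\geq 0$.
\end{proof}

\begin{lemma}\label{lem:cuts}
$K$ is the convex hull of the incidence vectors of the minimum private cuts.
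\end{lemma}
\begin{proof}
These vectors lie in $K$, which is convex.
Conversely, let $\by\in K$.
Give each $e\in N$ length $y_e$ and each public arc length $0$, and let $d(v)$ be the distance from $s$ to $v$.
Then $d(t)\geq 1$, so for $0\leq\tau<1$ the set
\[
C_\tau=\{(u,v)\in E: d(u)\leq\tau<d(v)\}
\]
meets every $s$-$t$ path.
By the triangle inequality, $C_\tau$ contains no public arc, and a private arc $e$ belongs to $C_\tau$ only for $\tau$ in an interval of length at most $y_e$.
Thus $\bw=\int_0^1\one_{C_\tau}\,d\tau$ is a convex combination of private cuts with $\bw\leq\by$.
Now $\sigma_N\leq w(N)\leq y(N)=\sigma_N$.
Hence $\bw=\by$, and every cut with a positive coefficient has size $\sigma_N$.
\end{proof}

\section{The nucleon of $\Gamma_D$}\label{sec:nucleon}

Assume in this section that $\sigma_N\geq 2$.
Then no single arc is a private cut, so $\mathcal{S}$ contains $N$ and every $N\setminus\{e\}$.
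Consequently the incidence vectors of the members of $\mathcal{S}$ span $\mathbb{R}^N$.
Linear independence and linear combinations of sets will always refer to incidence vectors.
For an allocation $\bx$ and $0\leq j\leq n$, put
\[
g_j(\bx)=\min\Big\{\sum_{S\in\mathcal{I}}\rho_{\bx}(S):\ \mathcal{I}\subseteq\mathcal{S}\text{ linearly independent},\ |\mathcal{I}|=j\Big\},
\]
and let $\bg(\bx)=(g_1(\bx),\dots,g_n(\bx))$.

We first show that these $n$ numbers can replace the exponentially long vector $\theta(\bx)$.
The proof uses nothing about the game except that $\mathcal{S}$ spans $\mathbb{R}^N$.
It begins with the midpoint argument familiar from the uniqueness of the nucleolus.

\begin{lemma}\label{lem:lex}
If $\bx\in\eta(\Gamma_D)$ and $\by$ is any other allocation, then $\bg(\by)\prec\bg(\bx)$.
In particular, $\eta(\Gamma_D)$ is a singleton.
\end{lemma}
\begin{proof}
Let $\mathcal{U}=\{S\in\mathcal{S}:x(S)\neq y(S)\}$, and note that $\emptyset,N\notin\mathcal{U}$.
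Since $\bx\neq\by$, every basis of $\mathbb{R}^N$ chosen from $\mathcal{S}$ meets $\mathcal{U}$.
Put $\mu=\min_{S\in\mathcal{U}}\rho_{\bx}(S)$.

We claim that some $T\in\mathcal{U}$ has $\rho_{\by}(T)<\mu$.
Otherwise, for each $S\in\mathcal{U}$, the ratios $\rho_{\bx}(S)$ and $\rho_{\by}(S)$ are distinct and at least $\mu$, so their average exceeds $\mu$.
Moving from $\bx$ to $(\bx+\by)/2$ then preserves the ratios below $\mu$, creates no new ones, and reduces the number of ratios equal to $\mu$.
This increases $\theta$ lexicographically, a contradiction.

For each $i$, choose a family $\mathcal{I}_i$ attaining $g_i(\bx)$.
Let $j\geq 1$ be the least index for which $\mathcal{I}_j$ meets $\mathcal{U}$; it exists because $\mathcal{I}_n$ is a basis.
For $i<j$, the members of $\mathcal{I}_i$ have the same ratios under $\bx$ and $\by$, so $g_i(\by)\leq g_i(\bx)$.
The vector $\bx-\by$ is orthogonal to every member of $\mathcal{I}_{j-1}$ but not to $T$.
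Hence $\mathcal{I}_{j-1}\cup\{T\}$ is an independent family of size $j$, and
\[
g_j(\by)\leq g_{j-1}(\bx)+\rho_{\by}(T)<g_{j-1}(\bx)+\mu\leq g_j(\bx).
\]
The last inequality follows by deleting a member of $\mathcal{U}$ from $\mathcal{I}_j$.
Thus $\bg(\by)\prec\bg(\bx)$.
If $\by$ were also in the nucleon, the reverse relation would hold as well, which is impossible.
\end{proof}

It remains to evaluate $\bg$.
We start with the directed form of Horton's construction \cite{GLS03,Hort87}.

\begin{lemma}\label{lem:cycles}
Given a digraph with rational arc lengths and no negative cycle, one can compute in polynomial time a list of cycles such that every cycle $C$ is a linear combination of listed cycles no longer than $C$.
\end{lemma}
\begin{proof}
Fix a shortest $u$-$v$ path $P_{uv}$ whenever $v$ is reachable from $u$, with $P_{uu}$ empty.
For each vertex $r$, consider the closed walks
\[
W_{r,e}=P_{ru}\,e\,P_{vr}\quad\text{for arcs }e=(u,v),
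\qquad
W_{r,v}=P_{rv}\,P_{vr}\quad\text{for vertices }v,
\]
whenever these paths exist.
Split each walk into cycles, and list all the cycles obtained.

Let $C$ be a cycle and $r$ a vertex of $C$.
Every vertex of $C$ is the head of one arc of $C$ and the tail of one.
So, counting the arcs of a walk with multiplicity,
\[
\one_C=\sum_{e\in C}\one_{W_{r,e}}-\sum_{v\in V(C)}\one_{W_{r,v}}.
\]
Each non-empty walk on the right arises from $C$ by replacing two subpaths with shortest paths, so it is no longer than $C$.
The same holds for the cycles into which it splits, since none of them is negative.
\end{proof}

\begin{lemma}\label{lem:list}
Given a rational allocation $\bx$, one can compute in polynomial time a list $\mathcal{L}\subseteq\mathcal{S}$ such that every $S\in\mathcal{S}$ is a linear combination of coalitions $T\in\mathcal{L}$ with $\rho_{\bx}(T)\leq\rho_{\bx}(S)$.
\end{lemma}
\begin{proof}
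In $\widetilde{D}$, give each $e\in N$ cost $x_e$ and every other arc cost $0$.
For $k=1,\dots,\gamma(N)$, compute a minimum cost $k$-flow $F_k$.
Form its residual network $G_k$ by reversing the arcs of $F_k$ and negating their costs.
Arcs keep their names, and $\ell_k$ denotes the resulting lengths.
For an arc set $Z$, the symmetric difference $F_k\triangle Z$ is a $k$-flow exactly when $Z$ has equal indegree and outdegree at every vertex of $G_k$, that is, when $Z$ is an arc-disjoint union of cycles of $G_k$.
The coalition $T_k(Z)=N\cap(F_k\triangle Z)$ satisfies
\begin{equation}\label{eq:cost}
x(T_k(Z))=x(T_k(\emptyset))+\ell_k(Z).
\end{equation}
As $F_k$ has minimum cost, $G_k$ has no negative cycle.
Put into $\mathcal{L}$ the coalition $T_k(\emptyset)$, and the coalition $T_k(C)$ for each cycle $C$ that Lemma~\ref{lem:cycles} lists for $G_k$.
By Lemma~\ref{lem:aux}, all of these have value at least $k$.

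Now let $S\in\mathcal{S}$ and $k=\gamma(S)$.
By Lemma~\ref{lem:aux}, $S=T_k(Z)$ for an arc-disjoint union $Z$ of cycles of $G_k$.
We have $\ell_k(Z)\geq 0$, and each of these cycles has length at most $\ell_k(Z)$.
Lemma~\ref{lem:cycles} therefore gives $\one_Z=\sum_C\lambda_C\one_C$, where $C$ ranges over listed cycles with $\ell_k(C)\leq\ell_k(Z)$.
Negating the coordinates in $F_k$ and discarding those outside $N$ turns this identity into
\[
\one_S-\one_{T_k(\emptyset)}=\sum_C\lambda_C\big(\one_{T_k(C)}-\one_{T_k(\emptyset)}\big).
\]
Every listed coalition $T$ that appears here has $\gamma(T)\geq k=\gamma(S)$, and $0\leq x(T)\leq x(S)$ by \eqref{eq:cost}.
Hence $\rho_{\bx}(T)\leq\rho_{\bx}(S)$.
\end{proof}

\begin{lemma}\label{lem:greedy}
Given a rational allocation $\bx$, families attaining $g_1(\bx),\dots,g_n(\bx)$ can be found in polynomial time.
\end{lemma}
\begin{proof}
Compute $\mathcal{L}$, and find the value of each member by a maximum flow.
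Scan $\mathcal{L}$ in non-decreasing order of ratio, keeping each coalition that is independent of those already kept.
Call the kept coalitions $B_1,B_2,\dots$.
Let $S_1,\dots,S_j\in\mathcal{S}$ be independent and ordered by non-decreasing ratio.
For $i\leq j$, Lemma~\ref{lem:list} shows that $S_1,\dots,S_i$ lie in the span of the members of $\mathcal{L}$ with ratio at most $\rho_{\bx}(S_i)$.
So the scan keeps at least $i$ of these members, which means that $B_i$ exists and $\rho_{\bx}(B_i)\leq\rho_{\bx}(S_i)$.
Summing over $i$ shows that $\{B_1,\dots,B_j\}$ attains $g_j(\bx)$.
\end{proof}

\section{Main results on $\Gamma_D$}\label{sec:main}

We can now deduce Theorems 1 and 2 of Liu et al.\ \cite{LXLF24}.

\begin{theorem}\label{thm:core}
Let $\Gamma_D$ be a flow game on a unit-capacity network with player set $N\subseteq E$, satisfying Assumption~\ref{ass}.
Then $\epsilon^*=\frac{\sigma_E}{\sigma_N}-1$, and $\frac{\sigma_N}{\sigma_E}\,\mathcal{C}_{\epsilon^*}(\Gamma_D)$ equals each of the following sets:
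\begin{enumerate}[label=\emph{\roman*)}]
\item $\{\bx\in\mathbb{R}^N_{\geq 0}:x(N)=\sigma_N,\ x(N\cap P)\geq 1\text{ for all }P\in\mathscr{P}\}$;
\item the convex hull of the incidence vectors of the minimum $s$-$t$ cuts constrained to $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\epsilon\geq-1$ and $\bx\in\mathcal{C}_\epsilon(\Gamma_D)$.
Summing the inequalities of Lemma~\ref{lem:paths} over $\sigma_N$ paths, no two of which share a private arc, gives $\sigma_E=x(N)\geq(1+\epsilon)\sigma_N$.
Thus $\epsilon\leq\frac{\sigma_E}{\sigma_N}-1$.
For $\epsilon=\frac{\sigma_E}{\sigma_N}-1$, Lemma~\ref{lem:paths} says that $\mathcal{C}_\epsilon(\Gamma_D)=\frac{\sigma_E}{\sigma_N}K$.
By Lemma~\ref{lem:cuts}, $K$ is the set in ii), and in particular it is non-empty.
\end{proof}

\begin{theorem}\label{thm:nucleon}
Let $\Gamma_D$ be a flow game on a unit-capacity network with player set $N\subseteq E$, satisfying Assumption~\ref{ass}.
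If $\sigma_N=1$, then $\eta(\Gamma_D)=\mathcal{C}(\Gamma_D)$.
If $\sigma_N\geq 2$, then $\eta(\Gamma_D)$ is a singleton.
In both cases $\eta(\Gamma_D)$ is a polytope whose vertices can be listed in polynomial time.
\end{theorem}
\begin{proof}
One maximum flow computation determines $\sigma_N$.

Suppose that $\sigma_N=1$.
Then $\gamma(N)=\sigma_E=1$, and Theorem~\ref{thm:core} gives $\epsilon^*=0$.
So the core is the non-empty convex hull of the unit vectors of the private arcs that lie on every $s$-$t$ path.
These arcs are found by $n$ reachability tests.
Under any allocation $\bx$, each $S\in\mathcal{S}$ has relative excess $x(S)-1\leq 0$, and all these excesses vanish exactly when $\bx$ is in the core.
Hence $\eta(\Gamma_D)=\mathcal{C}(\Gamma_D)$.

Suppose that $\sigma_N\geq 2$.
By Lemma~\ref{lem:lex}, $\eta(\Gamma_D)$ is a single point $\bx^*$.
Consider
\[
Q=\{(\bz,\bx)\in\mathbb{R}^n\times\mathbb{R}^N:\ \bx\in\chi(\Gamma_D),\ 0\leq z_j\leq g_j(\bx)\text{ for }j=1,\dots,n\}.
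\]
By the same lemma, the lexicographically largest point of $Q$ is $(\bg(\bx^*),\bx^*)$.
The set $Q$ is the polytope defined by $\bx\in\chi(\Gamma_D)$, $\bz\geq 0$ and
\begin{equation}\label{eq:lp}
z_{|\mathcal{I}|}\leq\sum_{S\in\mathcal{I}}\frac{x(S)}{\gamma(S)}
\qquad\text{for all non-empty independent }\mathcal{I}\subseteq\mathcal{S}.
\end{equation}
Since $|\mathcal{I}|\leq n$ and $\gamma(S)\in\{1,\dots,n\}$, each coefficient in \eqref{eq:lp} is a multiple of $1/n!$ in $[0,n]$.
So each inequality has polynomial encoding length.

To separate a rational point $(\bz,\bx)$, first check the constraints $\bx\in\chi(\Gamma_D)$ and $\bz\geq 0$.
Then check \eqref{eq:lp} for the $n$ families supplied by Lemma~\ref{lem:greedy}.
Either one of these constraints is violated, or $0\leq\bz\leq\bg(\bx)$ and the point lies in $Q$.
Lemma~\ref{lem:gls} and the remark after it therefore give $(\bg(\bx^*),\bx^*)$ in polynomial time.
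\end{proof}

\end{document}
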